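\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\lp}{\mathsf{lp}}
\newcommand{\sse}{\subseteq}

\title{A 2.62-Approximation and a 2.56 Integrality Gap\\
for $\ell_p$-Norm $k$-Facility Location at Large Fixed $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider opening $k$ facilities $F$ in an $n$-point metric
space $(V,d)$, where every point is both a client and a possible facility, to
minimize $\Phi_p(F)=(\sum_{j\in V}d(j,F)^p)^{1/p}$. The case $p=\infty$ is
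$k$-center, which has a $2$-approximation. Yet the best published ratio for
fixed $p$ tends to $3$ as $p$ grows, and this limit is optimal if facilities
must come from a prescribed set, unless $\mathbf P=\mathbf{NP}$.

\medskip\noindent For every fixed integer $p\ge2$ we give a randomized
polynomial-time algorithm that opens at most $k$ facilities and has ratio
$\frac{3+\sqrt5}{2}+O(\frac{\log p}{p})$, which tends to $2.618\ldots$. Its
main step rounds the natural linear program using $O(p\log n)$ extra
facilities, which are then removed. We also show that this is close to the
limit of that program. Its integrality gap is at least
$\frac{1+\sqrt{17}}{2}-O(\frac1p)$, which tends to $2.561\ldots$, even when
$c_pk$ extra facilities are allowed, for a constant $c_p>0$.
\end{abstract}

\section{Introduction}

The $k$-median, $k$-means and $k$-center problems are the cases $p=1,2,\infty$
of a single problem: given a metric space $(V,d)$ with $n$ points, find
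$F\sse V$ with $|F|\le k$ that minimizes
\[ \Phi_p(F)=\bigg(\sum_{j\in V}d(j,F)^p\bigg)^{1/p}. \]
Gupta and Tangwongsan~\cite{GT08} called this \emph{$\ell_p$-norm $k$-facility
location}, and showed that local search approximates it within $\Theta(p)$. The
best published ratio for a general fixed $p$ is now
$(\frac{3^p+1}{2}+\varepsilon)^{1/p}$, due to Byrka et al.~\cite{BGH26}.

That ratio tends to $3$, and for a good reason. The algorithm also works for the
\emph{supplier} version, in which facilities come from a prescribed set, and
there it is NP-hard to beat $(1+\frac{3^p-1}{e})^{1/p}$~\cite{JMS02,BGH26}. For
$p=\infty$, the freedom to open a facility at any client lowers the optimal
ratio from $3$ to $2$~\cite{Gon85,HS86}. We ask how much this freedom is worth
when $p$ is large but finite.

Write $\cost(F)=\Phi_p(F)^p$. Let $\opt_k$ be the least cost of $k$ facilities,
and $\lp_k\le\opt_k$ the value of the natural LP relaxation. Put
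\[ \gamma=\frac{3+\sqrt5}{2}=2.618\ldots,\qquad
   \gamma_0=\frac{1+\sqrt{17}}{2}=2.561\ldots. \]
Our results are for integers $p\ge2$, with every point available as a facility.
\begin{itemize}
\item For every fixed $p$, a randomized polynomial-time algorithm opens at most
  $k$ facilities, of cost $O(p^3\gamma^p)\,\opt_k$ with high probability
  (Theorem~\ref{thm:main}). For the sum of $p$-th powers this improves on
  $\frac{3^p+1}{2}$ by a factor exponential in $p$. For $\Phi_p$ the ratio is
  $\gamma+O(\frac{\log p}{p})$. So for all large fixed $p$ the problem has a
  ratio that is NP-hard to attain in the supplier version.

\item A deterministic rounding algorithm opens $k+O(p\log n)$ facilities at cost
  $O(p^3\gamma^p)\,\lp_k$, or $k$ facilities at cost
  $O(p^4\gamma^p\log n)\,\lp_k$ (Theorem~\ref{thm:round}).

\item There are instances in which every set of $(1+c_p)k$ facilities costs
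  $\Omega(\gamma_0^p)\,\lp_k$, where $c_p>0$ depends only on $p$
  (Theorem~\ref{thm:gap}). Thus the LP does not approach the $k$-center factor
  of $2$. Given $O(p\log n)$ extra facilities, its gap for $\Phi_p$ lies between
  $\gamma_0-o(1)$ and $\gamma+o(1)$ as $p\to\infty$.
\end{itemize}
We do not close the remaining distance between $\gamma_0$ and $\gamma$, which is
under $2.3\%$. The lower bound concerns the LP and is not a hardness result.
Our algorithm gives no improvement for small $p$, such as $k$-means.

\paragraph{Technical Ideas.}
Put a price on facilities, and give each client a radius at which connecting it
and its neighbors would cost about that price. The $k$-center greedy algorithm
opens clients with disjoint balls in order of radius. We call these clients
\emph{hosts}. There are not many more than $k$ hosts, but a host of large radius
can take the LP mass that a client of small radius needed. We therefore let the
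small client \emph{reserve} its nearby mass. It may do so only after a delay,
during which clients up to $\gamma-1$ times larger get their turn to be hosts.

The delay is short enough that those hosts serve the small client well. It is
long enough that a $1/(3p)$ fraction of the reserves can be closed
simultaneously, with good detours for their clients. So each reserve adds to
the cost but saves a fraction of a facility. We then interpolate between runs
of the algorithm until the number of reserves is just large enough.

\subsection{A Note on the Running Time}

The rounding algorithm runs in time polynomial in the input size and $p$. With
$k$ facilities it already has ratio $\gamma+o(1)$ when $p/\log\log n\to\infty$.
For fixed $p$ we remove the extra facilities by random sampling, in time
$n^{O_p(1)}$. Constants in $O_p(\cdot)$ depend on $p$, an unsubscripted
$O(\cdot)$ hides absolute constants, and we have not optimized either. Distinct
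points may be at distance zero.

\subsection{Other Related Work}

\textbf{Small $p$.} For $k$-median, a $(2+\varepsilon)$-approximation was given
in~\cite{CGL25}. Ratios below $2$ followed~\cite{BCF26,BGH26b}, and a recent
preprint~\cite{Ope26} gives $1+2/e+\varepsilon$. For metric $k$-means,
\cite{ACC26}~gives $4.9+\varepsilon$. All of these apply to the supplier version.
Anand and Lee~\cite{AL24} separate $k$-median from its supplier version for
algorithms parameterized by $k$.

\textbf{General $p$.} For Euclidean metrics and $p\ge2$, the factor for the sum
of $p$-th powers was improved to $\frac{3^p+2}{3}+\varepsilon$ in~\cite{BGH26b}.
This too tends to $3$ as a ratio for $\Phi_p$.

\textbf{Techniques.} Our hosts follow Plesn\'{\i}k's greedy rule~\cite{Ple87}. We
also use filtering~\cite{LV92,CGTS02} and facility prices~\cite{JV01}. The plan
of walking between two greedy runs with a few free facilities per phase, and
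treating stable instances separately, is due to Cohen-Addad et
al.~\cite{CGL25}; see also~\cite{ANSW20}. Color coding was used to delete
facilities by Buhai et al.~\cite{BCF26}. We prove the versions we need. The
delayed reserves, their analysis, and the gap example are the new ingredients.

\subsection{Organization of the Paper}

Section~\ref{sec:layout} defines a structure called a layout and turns it into a
set of facilities. Section~\ref{sec:walk} finds a layout with the right number
of reserves. Section~\ref{sec:extra} removes the extra facilities, and
Section~\ref{sec:gap} gives the integrality gap.

\section{Rounding the LP at a Given Price}\label{sec:layout}

The natural LP minimizes $\sum_{i,j}x_{ij}d(i,j)^p$ subject to $\sum_ix_{ij}=1$
for all $j$, $0\le x_{ij}\le y_i$, and $\sum_iy_i\le k$. Fix an optimal solution,
of value $L=\lp_k$. If $L=0$ then $V$ has at most $k$ distinct locations, so
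assume $L>0$. In this section and the next, let
\[ b=\gamma-1,\qquad \beta=1/b,\qquad \theta=2/\gamma,\qquad \delta=1/(18p). \]
Then $\beta=0.618\ldots$, and the two relations we need are
\begin{equation}\label{eq:const}
  \theta+(\theta+2)\beta=4\beta\le\gamma
  \qquad\text{and}\qquad 1+(2+\beta)\beta=(1+\beta)^2=\gamma .
\end{equation}

\subsection{Cores and Balls}

View the LP mass as the set $X=\{(i,t):0\le t<y_i\}$ with Lebesgue measure
$y(\cdot)$, so $y(X)\le k$. Client $j$ uses $X_j=\{(i,t)\in X:t<x_{ij}\}$, which
has measure $1$. For $u=(i,t)$ put $d(j,u)=d(j,i)$. All subsets of $X$ below
consist of polynomially many intervals. Define
\begin{align*}
  c_j&=\frac Ln+\int_{X_j}d(j,u)^p\,du, & \rho_j&=(c_j/\delta)^{1/p}, &
  N_j&=\{u\in X_j:d(j,u)\le\rho_j\},\\
  \omega(u)&=\sum_{j:\,u\in N_j}c_j, & w_j&=\frac1\delta\int_{N_j}\omega(u)\,du, &
  G_j&=\{u\in N_j:\omega(u)\le w_j\}.
\end{align*}
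We call $G_j$ the \emph{core} of $j$. Markov's inequality gives
$y(N_j)\ge1-\delta$ and $y(G_j)\ge1-2\delta$. Also $\sum_jc_j=2L$,
$\int_X\omega\le2L$ and $w_j\ge c_j$. For $u\in N_j$ let $a_j(u)=c_j/\omega(u)$
be $j$'s share of $u$. The shares of any $u$ sum to at most $1$.

Now fix $\lambda>0$, and suppose each client $j$ has a \emph{price}
$\lambda_j\in\{\lambda,2\lambda\}$. The \emph{class} of $j$ is the least integer
$s_j$ with $2^{s_j}\ge\max\{\rho_j^p,\ \lambda_jc_j/w_j\}$. Its \emph{radius} is
$r_j=2^{s_j/p}\ge\rho_j$, and its \emph{ball} is
$B_j=\{u\in X_j:d(j,u)\le r_j\}$. Thus $G_j\sse N_j\sse B_j$. Call $j$
\emph{hot} if $w_j>\delta\theta^p\lambda_j$, and \emph{cold} otherwise.

\begin{fact}\label{fact:radii}
\leavevmode
\begin{enumerate}[(i)]
\item If $u\in G_j$, then $r_j^p\le2\rho_j^p+4\lambda a_j(u)$.
\item If $j$ is hot, then $(2r_j)^p\le2\gamma^p\rho_j^p$.
\item If $g$ is cold, then $\rho_g\le\theta r_g$, and
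  $(\rho_j/\theta)^p\le2\lambda a_j(u)$ whenever $u\in G_g\cap N_j$.
\item If the clients of a set $H$ have disjoint balls, then
  $\sum_{x\in H}c_x/r_x^p\le2L/(\delta\lambda)$.
\end{enumerate}
\end{fact}
\begin{proof}
Part (i) holds since $w_j\ge\omega(u)$. A client $j$ is hot exactly when
$\lambda_jc_j/w_j<(\rho_j/\theta)^p$, which gives (ii) and the first half of
(iii). The second half holds since $\omega(u)\le w_g\le2\delta\theta^p\lambda$.
For (iv), use $c_x/r_x^p\le w_x/\lambda$ and the disjointness of the sets $N_x$.
\end{proof}

\subsection{A Set of Hosts and Reserves}

A client $j$ can be \emph{picked} in two ways. As a \emph{host} it has
\emph{territory} $B_j$ and \emph{time} $r_j$. As a \emph{reserve} it has
territory $G_j$ and time $b\,r_j$. The possible picks of one kind and one class
form a \emph{phase}, and phases are ordered by time. So each client has a host
phase and a later reserve phase.

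Consider a list of picks, ordered by phase. A pick \emph{blocks} $j$ if it lies
in $j$'s host phase or earlier and its territory meets $B_j$. Client $j$ is
\emph{covered} if the territories of the picks in $j$'s reserve phase or earlier
contain a part of $G_j$ of measure at least $\delta$. A host blocks itself and a
reserve covers itself. The times impose these bounds on the radius of a pick:
\begin{center}
\begin{tabular}{l|cc}
 & host & reserve\\ \hline
it blocks $j$ & $\le r_j$ & $\le\beta r_j$\\
it helps to cover $j$ & $\le b\,r_j$ & $\le r_j$
\end{tabular}
\end{center}

Each pick is marked \emph{regular} or \emph{free}. A regular pick uses its
client's price. A free pick may take its radius, territory and time from either
price. The list, together with the prices, is a \emph{layout} if the following
hold.
\begin{enumerate}[(L1)]
\item Every client is blocked by some pick.
\item Every client is covered, or is hot and blocked by a host.
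\item The territory of a regular host is disjoint from those of all earlier
  regular picks.
\item The territories of earlier regular picks contain less than $\delta$ of the
  core of a regular reserve. If that reserve is hot, it is blocked by some
  reserve.
\end{enumerate}
Free picks count towards blocking and covering, but are exempt from (L3) and
(L4). Hence a layout stays a layout if we add a free pick or make a pick free.

A client \emph{complains} in its host phase if (L1) fails for it, and in its
reserve phase if (L2) fails for it. A list is \emph{valid through} a phase if,
up to and including that phase, nobody complains and (L3) and (L4) hold. Suppose
a list is valid through some phase and has no later regular picks. Its
\emph{greedy completion} goes through the later phases in order. As long as some
client complains in the current phase, it appends that client to the phase as a
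regular pick.

\begin{fact}\label{fact:greedy}
A pick appended for a complaining client satisfies (L3) or (L4), provided the
list is valid through the previous phase. Hence the greedy completion is a
layout.
\end{fact}
\begin{proof}
An unblocked client satisfies (L3), and an uncovered client satisfies the first
part of (L4). A hot client that complains in its reserve phase is blocked by
(L1), but not by a host. So it is blocked by a reserve. A client stops
complaining once it is appended.
\end{proof}

\subsection{Bounding the Number of Facilities}

Fix a layout with $m$ regular reserves and $f$ free picks. We build a set $F$ of
facilities in two steps.
\begin{enumerate}
\item Group the regular reserves by class modulo $3p$, and call those in a
  largest group \emph{closed}. Call all other picks \emph{open}, and open a
  facility at each of them.
\item Call a client \emph{special} if at least $\delta/2$ of its core lies in
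  territories of free picks. Scan the special clients by increasing $\rho_j$.
  Open $j$ if $N_j$ is disjoint from $N_{j'}$ for every $j'$ opened earlier in
  this step.
\end{enumerate}
Note that two closed reserves have radii that are equal or differ by a factor of
at least $8$.

\begin{lemma}[Facility Count]\label{lem:count}
$|F|\le k+36pL/\lambda-m/(6p)+37pf$.
\end{lemma}
\begin{proof}
Let $H$ be the set of regular hosts, and add up the territories of the regular
picks in order. A host $x$ contributes $y(B_x)\ge1-c_x/r_x^p$ of new measure, by
(L3) and Markov's inequality. A reserve contributes at least $1-3\delta$, by
(L4). With Fact~\ref{fact:radii}(iv), this gives
\[ |H|+m\le k+\frac{2L}{\delta\lambda}+3\delta m
   =k+\frac{36pL}{\lambda}+\frac{m}{6p}. \]
At least $m/(3p)$ reserves are closed. The free picks add $f$ facilities. Their
territories have total measure at most $f$, so the second step adds at most
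$2f/\delta=36pf$ more.
\end{proof}

\subsection{Bounding the Cost}

We first bound the distance from a closed reserve to $F$, and then the distance
for the clients that depend on it.

\begin{lemma}\label{lem:closed}
Every closed reserve $g$ has $d(g,F)\le2r_g$. If $g$ is blocked by a reserve,
then $d(g,F)\le(1+\beta)r_g$.
\end{lemma}
\begin{proof}
We use induction on $r_g$. By (L1), $g$ is blocked. A host that blocks $g$ is
open and lies within $2r_g$ of it. Suppose a reserve $h$ blocks $g$, so that
$r_h\le\beta r_g$ and $d(g,h)\le r_g+r_h$. If $h$ is open we are done. If $h$ is
closed, then $r_h\le r_g/8$, and by induction
$d(g,F)\le r_g+3r_h\le\frac{11}{8}r_g\le(1+\beta)r_g$.
\end{proof}

\begin{lemma}[Detour Lemma]\label{lem:detour}
Let $g$ be a regular reserve and $j$ a client with $r_g\le r_j$. For any
$u\in G_j\cap G_g$,
\[ d(j,F)^p\le\gamma^p\big(2\rho_j^p+4\lambda a_j(u)\big). \]
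\end{lemma}
\begin{proof}
By Fact~\ref{fact:radii}(i) it suffices to show $d(j,F)\le\gamma r_j$. If $g$ is
cold, then by Fact~\ref{fact:radii}(iii) it also suffices to show
$d(j,F)\le\gamma\max\{r_j,\rho_j/\theta\}$.

Let $h$ be a pick that blocks $j$. Both $g$ and $h$ have radius at most $r_j$ and
a territory that meets $B_j$. If either is open, then $d(j,F)\le2r_j$. So assume
that both are closed reserves. If their radii differ, the smaller one, say $r$,
is at most $r_j/8$, and Lemma~\ref{lem:closed} gives $d(j,F)\le r_j+3r\le2r_j$.

In the remaining case $r_g=r_h\le\beta r_j$. We route $j$ through $g$, so
$d(j,F)\le\rho_j+\rho_g+d(g,F)$. If $g$ is cold, then $\rho_g\le\theta r_g$, and
by Lemma~\ref{lem:closed} and~\eqref{eq:const},
\begin{equation}\label{eq:cold}
  d(j,F)\le\rho_j+(\theta+2)\beta r_j\le4\beta\max\{r_j,\rho_j/\theta\}.
\end{equation}
If $g$ is hot, then by (L4) it is blocked by a reserve. The second part of
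Lemma~\ref{lem:closed} then gives
\begin{equation}\label{eq:hot}
  d(j,F)\le r_j+r_g+(1+\beta)r_g\le(1+\beta)^2r_j .
\end{equation}
Both bounds suffice, by~\eqref{eq:const}.
\end{proof}

\begin{lemma}[Connection Cost]\label{lem:cost}
$\cost(F)\le O(\gamma^p)\cdot(p^2L+p\lambda m)$.
\end{lemma}
\begin{proof}
A special client $j$ is within $2\rho_j$ of a facility opened in the second
step. A hot client $j$ blocked by a host is within $2r_j$ of that host. In both
cases $d(j,F)^p\le2\gamma^p\rho_j^p$, using Fact~\ref{fact:radii}(ii) for the
latter.

Any other client $j$ is covered and not special. So there is a set $U_j\sse G_j$
with $y(U_j)\ge\delta/2$ that lies in the territories of regular hosts of radius
at most $b\,r_j$ and regular reserves of radius at most $r_j$. Define
\[ \kappa(u)=\sum_{\text{regular hosts }x:\ u\in B_x}\frac{d(x,u)^p}{r_x^p}
   \ +\sum_{\text{regular reserves }g:\ u\in G_g}1 . \]
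By Fact~\ref{fact:radii}(iv), $\int_X\kappa\le2L/(\delta\lambda)+m$. We claim
that for every $u\in U_j$,
\begin{equation}\label{eq:charge}
  d(j,F)^p\le\gamma^p\big(2\rho_j^p+4\lambda a_j(u)\kappa(u)\big).
\end{equation}
If $u$ lies in the core of such a reserve, this follows from the Detour Lemma.
Otherwise $u\in B_x$ for such a host $x$. With $t=d(x,u)/r_x\le1$ we get
\[ d(j,x)\le\rho_j+b\,t\,r_j\le\gamma\max\{\rho_j,\,t\,r_j\}, \]
and \eqref{eq:charge} follows from Fact~\ref{fact:radii}(i) and
$t^p\le\kappa(u)$.

Now average \eqref{eq:charge} over $u\in U_j$ and sum over all clients. The
shares of each $u$ sum to at most~$1$, so
\[ \cost(F)\le\gamma^p\bigg(2\sum_j\rho_j^p+\frac{8\lambda}{\delta}\int_X\kappa\bigg)
 \le\gamma^p\bigg(\frac{4L}{\delta}+\frac{16L}{\delta^2}
 +\frac{8\lambda m}{\delta}\bigg).\qedhere \]
\end{proof}

\section{Finding a Layout with the Right Number of Reserves}\label{sec:walk}

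Write $m(\Lambda)$ for the number of regular reserves in a layout $\Lambda$.
Lemmas~\ref{lem:count} and~\ref{lem:cost} ask for a layout with $m$ of order
$p^2L/\lambda$. Doubling the price can make $m$ jump far past this value, so we
interpolate.

We only use $\lambda\le54pL$. Then $18pL/n\le r_j^p\le216pL$ for all $j$ at
either price, so there are $O(\log n)$ phases.

\subsection{Interpolating within a Phase}

\begin{lemma}\label{lem:phase}
Suppose two layouts have the same prices, the same free picks, and the same
lists before phase $i$. Then in polynomial time we can turn phase $i$ of the
first into phase $i$ of the second, by steps that each add, delete or re-mark
one pick. Every intermediate list is valid through phase $i$ and has at most two
additional free picks.
\end{lemma}
\begin{proof}
Let $g_1,g_2,\dots$ be the regular picks in phase $i$ of the second layout.
Suppose that the regular picks in the current phase $i$ begin with
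$g_1,\dots,g_{t-1}$, and call its other regular picks \emph{old}. We install
$g_t$ as follows.
\begin{enumerate}
\item Add $g_t$ as a free pick, directly after $g_1,\dots,g_{t-1}$.
\item Take the old picks $h$ one at a time. Make $h$ free. While some client
  would complain in phase $i$ if $h$ were absent, append that client as a regular
  pick. Then delete $h$.
\item Make $g_t$ regular.
\end{enumerate}
No step creates a complaint. Apply Fact~\ref{fact:greedy} to the list without
$h$. An appended pick is tested against all picks of that list, so it satisfies
(L3) or (L4), and still does once $g_t$ is regular. The pick $g_t$ satisfies
them because it has the same regular predecessors as in the second layout, and
any reserve blocking it lies in an earlier phase.

After all the $g_t$ are installed, they and the common free picks already
prevent every complaint in phase $i$. We delete the other regular picks of the
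phase one at a time.
\end{proof}

\subsection{Interpolating between Two Prices}

Let $\Lambda_\lambda$ be the greedy completion of the empty list when every
client has price $\lambda$.

\begin{lemma}\label{lem:walk}
If $\nu$ is an integer with $m(\Lambda_\lambda)\le\nu<m(\Lambda_{2\lambda})$,
then in polynomial time we can find a layout with exactly $\nu$ regular reserves
and $O(\log n)$ free picks.
\end{lemma}
\begin{proof}
Say that layouts $\Lambda^-,\Lambda^+$ \emph{straddle} if
$m(\Lambda^-)\le\nu<m(\Lambda^+)$. We maintain a straddling pair and make its two
layouts agree on more and more phases. Each modification below lowers $m$ by at
most one and never raises it. If $m(\Lambda^+)$ drops to $\nu$, we stop and
return $\Lambda^+$.

First raise the prices from $\lambda$ to $2\lambda$ one client at a time, and
compute the greedy layout each time. Some two consecutive layouts straddle, and
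their prices differ at a single client $j$. In both, make the picks at $j$ free,
and add free picks so that $j$ is a host and a reserve at each of the two prices.
Now both lists are layouts for either value of $\lambda_j$, so we may give them
the same prices.

Next suppose that the pair agrees on prices, on free picks, and on all phases
before $i$. Take the sequence from Lemma~\ref{lem:phase}. Extend its first list
as in $\Lambda^-$, its last list as in $\Lambda^+$, and the others by greedy
completion, always keeping the common free picks. Some two consecutive layouts
straddle, and up to phase $i$ they differ in a single pick. Let that pick be
present and free in both. They now agree through phase $i$, and have gained at
most three free picks.

Layouts that agree on all phases cannot straddle, so the process must stop. It
uses at most four free picks at the start and three per phase.
\end{proof}

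Choosing the price now gives the rounding theorem.

\begin{theorem}\label{thm:round}
For any integer $p\ge2$, a deterministic algorithm running in time polynomial in
the input size and $p$ finds
\begin{enumerate}[(a)]
\item a set of at most $k+O(p\log n)$ facilities of cost
  $O(p^3\gamma^p)\,\lp_k$, and
\item a set of at most $k$ facilities of cost $O(p^4\gamma^p\log n)\,\lp_k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E=O(p\log n)$ be an integer that bounds $37pf$ for the layouts of
Lemma~\ref{lem:walk}. Set $q=0$ for (a) and $q=E$ for (b), and let
$\nu(\lambda)=\lceil432p^2L/\lambda\rceil+6pq$. Take the largest $\lambda$ of the
form $54pL/2^t$, with $t\ge0$ an integer, such that
$m(\Lambda_\lambda)\le\nu(\lambda)$. This holds by the time $\lambda\le L/n$,
since $m\le n$.

If $t=0$, use $\Lambda_\lambda$. It has no free picks, so Lemma~\ref{lem:count}
gives $|F|\le k+2/3$, that is, $|F|\le k$.

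If $t>0$, then $m(\Lambda_{2\lambda})>\nu(2\lambda)$. Use $\Lambda_\lambda$ if
$m(\Lambda_\lambda)\ge\nu(2\lambda)$, and otherwise apply Lemma~\ref{lem:walk}
with $\nu=\nu(2\lambda)$. Either way $m/(6p)\ge36pL/\lambda+q$, so
Lemma~\ref{lem:count} gives $|F|\le k+E-q$.

In all cases $\lambda m\le\lambda\nu(\lambda)=O(p^2(1+q)L)$. By
Lemma~\ref{lem:cost}, the cost is $O(p^3(1+q)\gamma^p)\,L$.
\end{proof}

\section{Removing the Extra Facilities}\label{sec:extra}

In this section $p$ is fixed. Theorem~\ref{thm:round}(a) gives, for each budget
$k'$, at most $k'+E$ facilities of cost at most $\alpha\,\opt_{k'}$, where
$E=O_p(\log n)$ and $2^p\le\alpha=O(p^3\gamma^p)$. Write $\opt=\opt_k$. The cases
$k=1$ and $\opt=0$ are trivial, and we exclude them. If $k>E$ and
$\opt_{k-E}\le2\,\opt$, then running the algorithm with budget $k-E$ is enough.
Otherwise call the instance \emph{stable}. For a stable instance we find a pool
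of $k+O_p(E)$ points that contains a good solution, and then choose which of its
points to drop.

\subsection{Sampling a Pool of Facilities}

Let $F$ be the output for budget $k$, and let $F^*$ be an optimal solution with
$|F^*|=k$. Put $A_j=d(j,F)$ and $O_j=d(j,F^*)$. For $o\in F^*$, let $V_o\ni o$ be
its cluster, let $n_o=|V_o|$, and let $C_o=\sum_{j\in V_o}O_j^p$. Let
$\ell_o=d(o,F^*\setminus\{o\})$ and $D_o=d(o,F)$. Call $o$ \emph{clean} if
$D_o\le\ell_o/(4p)$ and exactly one point of $F$ is at distance less than
$\ell_o/2$ from $o$.

\begin{claim}\label{clm:clean}
In a stable instance, all but $O_p(E)$ points of $F^*$ are clean.
\end{claim}
\begin{proof}
Let $U=\opt/(2^{p+1}E)$, and call $o$ \emph{light} if $C_o+n_o\ell_o^p\le2U$.
Sending the cluster of a light $o$ to its nearest neighbor in $F^*$ costs at most
$2^p\cdot2U=\opt/E$. The graph joining each point of $F^*$ to one nearest
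neighbor is $3$-colorable. If there were $3E$ light points, we could close $E$ of
them of a single color and get $\opt_{k-E}\le2\,\opt$. So there are fewer than
$3E$. Only $O_p(E)$ points have $C_o>U$, and hence all but $O_p(E)$ have
$n_o\ell_o^p>U$.

Next, $\sum_on_oD_o^p\le\sum_j(O_j+A_j)^p=O_p(\opt)$. So all but $O_p(E)$ points
have $\ell_o>0$ and $D_o\le\ell_o/(4p)$. The open balls of radius $\ell_o/2$
around these points are disjoint, and each contains a point of $F$. Since
$|F|\le k+E$, only $O_p(E)$ of them contain two.
\end{proof}

\begin{lemma}\label{lem:pool}
In a stable instance, let $P$ consist of $F$ and a sufficiently large number
$T=O_p(E)$ of independent samples, each equal to $j$ with probability
$A_j^p/\cost(F)$. With probability at least $1/2$, some $P^*\sse P$ with
$|P^*|\le k$ has cost $O(\alpha)\,\opt$.
\end{lemma}
\begin{proof}
We choose one point of $P$ for each $o\in F^*$. For a clean $o$, choose its
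nearest point $a\in F$. A client $j\in V_o$ either has $d(j,a)=A_j$, or is served
by another point of $F$. In the second case $O_j+A_j\ge\ell_o/2\ge2pD_o$, and so
$d(j,a)\le O_j+D_o\le(1+\frac1p)\max\{O_j,A_j\}$. The clean clusters therefore
cost at most $e(1+\alpha)\,\opt$.

For any other $o$, choose its nearest point in $P$, at cost at most
$2^p(C_o+n_od(o,P)^p)$. Let $\sigma_o=(2C_o/n_o)^{1/p}$. At least half of $V_o$
lies within $\sigma_o$ of $o$. If one of these clients is sampled, or if
$D_o\le(1+\frac1p)\sigma_o$, then $n_od(o,P)^p\le2eC_o$. (The latter always holds
if $\cost(F)=0$, and then we take no samples.) If $D_o>(1+\frac1p)\sigma_o$, then
each of these clients has $A_j\ge D_o/(p+1)$, so one sample hits them with
probability at least
\[ \pi=\frac{n_oD_o^p}{2(p+1)^p\cost(F)}. \]
The expected excess of $n_od(o,P)^p$ over $2eC_o$ is then at most
$n_oD_o^p(1-\pi)^T\le2(p+1)^p\cost(F)/T$. By Claim~\ref{clm:clean}, a suitable
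$T=O_p(E)$ makes the total expected excess at most $\opt/2$. By Markov's
inequality, these clusters cost $O(2^p)\,\opt$ with probability at least $1/2$.
\end{proof}

\subsection{Choosing the Facilities to Close}

\begin{lemma}\label{lem:color}
Suppose $|P|=k+z$ and $P^*\sse P$ has $k$ points. Given $P$ and $k$, a
polynomial-time algorithm finds $k$ facilities of cost at most $5\,\cost(P^*)$
with probability at least $2^{-O(pz)-1}$.
\end{lemma}
\begin{proof}
Assign each client to a nearest point of $P$. Color each point of $P$ red with
probability $3^{-p}$ and blue otherwise, independently, and let $Q$ be the blue
set. The \emph{charge} of a red point is the sum of $d(j,Q)^p$ over its clients.
Close the $z$ red points of least charge, and give up if there are fewer than
$z$. The cost is at most $\cost(P)\le\cost(P^*)$ plus the charges of the closed
points.

For $a\in P\setminus P^*$, let $\eta(a)$ be a nearest point of $P^*$. Condition on
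the event that every such $a$ is red and every such $\eta(a)$ is blue, which has
probability at least $2^{-O(pz)}$. Consider a client $j$ of $a$. Its nearest
point in $P^*$ is red with probability at most $3^{-p}$. Even then, as in the
Projection Lemma of~\cite{GT08},
\[ d(j,Q)\le d(j,a)+d(a,P^*)\le2d(j,a)+d(j,P^*)\le3d(j,P^*). \]
So the expected total charge of $P\setminus P^*$ is at most $2\,\cost(P^*)$. With
probability at least $1/2$ it is at most $4\,\cost(P^*)$, and the points we close
have no larger total charge.
\end{proof}

If the pool of Lemma~\ref{lem:pool} has at most $k$ points, we use all of it.
Otherwise we may pad $P^*$ to exactly $k$ points and apply Lemma~\ref{lem:color}
with $z=O_p(\log n)$. On a stable instance, one trial succeeds with probability
$n^{-O_p(1)}$. We run $n^{O_p(1)}$ trials, and if $k>E$ we also run
Theorem~\ref{thm:round}(a) with budget $k-E$. Returning the best solution found
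proves our main result.

\begin{theorem}\label{thm:main}
For every fixed integer $p\ge2$ there is a randomized polynomial-time algorithm
for $\ell_p$-norm $k$-facility location, with every point available as a
facility, that returns a set $F$ with $|F|\le k$. With probability at least
$1-1/n$ it has $\cost(F)\le O(p^3\gamma^p)\,\opt_k$. Its ratio for $\Phi_p$ is thus
$\frac{3+\sqrt5}{2}+O(\frac{\log p}{p})$.
\end{theorem}

\section{A Nearly Tight Example}\label{sec:gap}

The bound \eqref{eq:cold} for cold reserves needs only $4/(\gamma-1)\le\gamma$,
which holds with equality at $\gamma_0$. We now show that this requirement is
inherent to the LP. The bound \eqref{eq:hot} for hot reserves is the only step
that forces our ratio above $\gamma_0$.

In this section let $b=\gamma_0-1$, $\theta=2/\gamma_0$ and
$\varepsilon=\theta^p$. Since $\gamma_0^2=\gamma_0+4$, we have
\[ \theta+\theta b=2,\qquad 1+2\theta=\gamma_0,\qquad \gamma_0b=4. \]

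\begin{theorem}\label{thm:gap}
For every integer $p\ge2$ there are arbitrarily large instances, with $n$
polynomial in $k$, in which $\lp_k>0$ and every set of at most
$(1+\varepsilon/32)k$ facilities costs at least $\gamma_0^p\,\lp_k/513$.
\end{theorem}
\begin{proof}
We first allow clients to have weights. Let $M\ge16/\varepsilon$ be a multiple
of $4$. There are $M/4$ \emph{hubs} and $M$ \emph{gadgets}. A gadget has three
\emph{spare} points $e_1,e_2,e_3$ and two \emph{sides} $g\in\{1,2\}$. Side $g$
consists of the following points.
\begin{itemize}
\item A \emph{center} $f_g$.
\item Three \emph{small} clients $x_{g,t}$, $t\in\{1,2,3\}$, of weight $1$. Client
  $x_{g,t}$ has an edge of length $\theta$ to $f_g$, and edges of length $1$ to
  the two spare points other than $e_t$.
\item For each hub $v$, a \emph{big} client $z_{g,v}$ of weight $4/(Mb^p)$. It has
  an edge of length $\theta b$ to $f_g$ and an edge of length $b$ to $v$.
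\end{itemize}
All other points have weight $0$. Distances are shortest-path lengths, and
$k=\lceil2M-\varepsilon M/4\rceil$.

\emph{The fractional solution.} Open each center to extent $1-\varepsilon$, each
spare point to extent $\varepsilon/2$, and each hub to extent $\varepsilon$. The
total is $2M-\varepsilon M/4$, and each small or big client has one unit on its
neighbors. A small client costs at most $\theta^p+\varepsilon=2\varepsilon$, and
so do the big clients of one side together. The total cost is at most
$16\varepsilon M$.

\emph{Distances.} The identities above give the following.
\begin{enumerate}[(i)]
\item The points closer than $2$ to $x_{g,t}$ are $f_g$, the small clients of its
  side, and its two adjacent spare points.
\item The other points closer than $\gamma_0$ to $x_{g,t}$ are the big clients of
  its side and the small clients of the opposite side. In particular
  $d(x_{g,t},e_t)=1+2\theta=\gamma_0$.
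\item The points closer than $\gamma_0b=4$ to $z_{g,v}$ are those of its side,
  the spare points of its gadget, the hub $v$, and the big clients adjacent to
  $v$. Indeed, the small clients of the opposite side are at distance
  $\theta b+\theta+2=4$, the other hubs at distance $(1+2\theta)b=4$, and the
  other centers at distance $(2+\theta)b>4$.
\end{enumerate}

\emph{Integral solutions.} Let $|F|\le(1+\varepsilon/32)k\le2M-\varepsilon M/8$.
Call a hub \emph{touched} if $F$ contains it or a big client adjacent to it. Call
a gadget \emph{short} if it contains at most one point of $F$. Call it
\emph{strained} if it contains at most one point of $F$ that is not a big client.
Let $D$ and $R$ be the numbers of short and strained gadgets, so $D\le R$.

Let $Y$ be the number of open hubs, plus the sum over gadgets of the number of
open points in excess of two. Then $|F|\ge2M+Y-2D$, and hence
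$2D\ge Y+\varepsilon M/8$. In a gadget that is not strained, the number of open
big clients is at most this excess. In a strained gadget it is at most two more.
So at most $Y+2R\le4R$ hubs are touched.

By (i), a strained gadget has a small client at distance at least $2$ from $F$.
If $R>M/32$, then the cost is at least $2^pM/32=\gamma_0^p\varepsilon M/32$.

Otherwise at most $M/8$ hubs, half of the total, are touched. Consider a short
gadget. If it has no open small client, then by (ii) one of its small clients
costs at least $\gamma_0^p$. If it has one, then by (iii) at least half of the big
clients on the opposite side are at distance at least $\gamma_0b$ from $F$, and
these cost at least $\gamma_0^p/2$ together. So the cost is again at least
$D\gamma_0^p/2\ge\gamma_0^p\varepsilon M/32$. In both cases it is at least
$\gamma_0^p/512$ times $16\varepsilon M$.

Finally, replace each point of weight $w$ by $\lfloor Kw\rfloor+1$ unweighted
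copies. The cost of any $F$ becomes at least $K$ times its weighted cost. The
graph has $O(M^2)$ points and constant diameter, so the LP value is at most
$16\varepsilon MK+O_p(M^2)$. A sufficiently large $K=O_p(M)$ gives the theorem.
\end{proof}

\end{document}
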